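# SAMPLING ERROR OF WEIGHTED $f$-DIVERGENCE DICE VIA ONE-BIT ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee for offline reinforcement learning with a weighted $f$-divergence bounds the return lost by solving the regularized problem from samples. Its existing justification combines Pollard's tail inequality, Haussler's packing theorem, a Lipschitz covering calculation, and an adapted theorem of Zhan et al. We give a short proof that invokes none of these. We write the Lagrangian exactly as an average of $\pm1$-valued functions, so that Jensen's inequality reduces uniform convergence to counting sign vectors. The proof is self-contained, covers function classes of finite pseudo-dimension, and is uniform over the weight. It also replaces the maximum weight by the mean weight in the policy bound and removes the Lipschitz assumption on $f$.

## 1 INTRODUCTION

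Offline reinforcement learning (RL) must select a policy from previously collected transitions. Stationary distribution correction estimation (DICE) methods do so by optimizing the ratio $w$ between a policy's visitation distribution and the data distribution, under a convex penalty $f(w)$ (Lee et al., 2021).

The paper *Offline Reinforcement Learning via Weighted f-Divergence* (Anonymous; hereafter WFD) replaces this penalty by $kf(w/k)$, where $k$ is a state-action weight. Its main result, Theorem 2, bounds the sampling error of the learned policy by

$$\frac{4}{1-\gamma}\sqrt{\frac{k_{\max}\mathcal E}{\alpha M_f}}.$$

Here $\mathcal E$ is the uniform error of the empirical Lagrangian, which WFD's Theorem 1 controls through pseudo-dimension. A full proof of the guarantee must establish both theorems.

Most of the existing argument goes into $\mathcal E$. The Lagrangian couples three unknown functions nonlinearly. WFD covers each function class by a net, bounds the size of each net with Haussler's theorem, and propagates the approximation errors through the Lagrangian. It then applies Pollard's inequality and solves for the accuracy.

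We show that no approximation is needed. A bounded number is a scaled average of its one-bit comparisons with a threshold. The same holds for products, and also for the weighted penalty, because its derivative in $w$ is monotone in $k$. For fixed thresholds, the resulting bits have only polynomially many patterns on a sample, and this suffices. We finish with a condensed form of the deterministic argument of Zhan et al. (2022). The only inequalities used without proof are those of Jensen, Markov and Cauchy–Schwarz, together with $\cosh x\le e^{x^2/2}$.

## 2 PRELIMINARIES

**Markov decision process.** Consider an MDP $\langle S,A,T,R,\mu_0,\gamma\rangle$ with rewards in $[0,1]$ and $\gamma\in[0,1)$. We take $S$ and $A$ to be finite or countable, matching the sums in WFD. (For general spaces and countable classes of measurable functions, replace sums by integrals.) A policy $\pi$ has value functions $V^\pi,Q^\pi$, visitation distribution $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, and return $J(\pi)=\mathbb E_{d^\pi}[R]$. For a measure $d$ on $S\times A$, possibly signed, write $d(s)=\sum_a d(s,a)$.

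For bounded $\nu:S\to\mathbb R$, put $e_\nu(s,a)=R(s,a)+\gamma\mathbb E_{s'\sim T(s,a)}[\nu(s')]-\nu(s)$. The sum $\sum_t\gamma^t(\gamma\nu(s_{t+1})-\nu(s_t))$ telescopes to $-\nu(s_0)$, so

$$J(\pi)=(1-\gamma)\mathbb E_{\mu_0}[\nu]+\mathbb E_{d^\pi}[e_\nu]\qquad\text{for all }\pi,\nu.\tag{1}$$

**Weighted objective.** Fix $\alpha>0$ and a data distribution $d^D$. The regularized optimal policy $\pi^*_{\alpha,k}$ maximizes $J(\pi)-\alpha\mathbb E_{d^D}[kf(d^\pi/(kd^D))]$. The Lagrangian of this problem is

$$L_{\alpha,k}(w,\nu)=(1-\gamma)\mathbb E_{\mu_0}[\nu]+\mathbb E_{d^D}\big[we_\nu-\alpha kf(w/k)\big].$$

We observe $n$ i.i.d. transitions $z_i=(s_i,a_i,s_i')$ drawn from $d^D$ and $T$, along with their rewards. We also observe $n_0$ i.i.d. initial states $s_{0,j}\sim\mu_0$. The unbiased estimate of the Lagrangian is

$$\hat L_{\alpha,k}(w,\nu)=\frac{1-\gamma}{n_0}\sum_{j=1}^{n_0}\nu(s_{0,j})+\frac1n\sum_{i=1}^n\ell_{w,\nu,k}(z_i),$$

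$$\ell_{w,\nu,k}(s,a,s')=w\cdot\big(R+\gamma\nu(s')-\nu(s)\big)-\alpha kf(w/k),$$

where $w$, $k$ and $R$ are evaluated at $(s,a)$.

**Policy extraction.** Given function classes $\mathcal W$ and $\mathcal V$, let

$$\hat w\in\arg\max_{w\in\mathcal W}\ \inf_{\nu\in\mathcal V}\hat L_{\alpha,k}(w,\nu),\qquad \hat d=\hat w\,d^D.$$

The learned policy $\hat\pi_{\alpha,k}$ is any policy satisfying $\hat d(s,a)=\hat d(s)\hat\pi_{\alpha,k}(a|s)$. As in WFD, the guarantee concerns this max-min estimator, before the closed form for $w$ is substituted.

**Assumptions.** Set $\operatorname{sgn}(x)=1$ for $x>0$ and $\operatorname{sgn}(x)=-1$ otherwise. The pseudo-dimension of a class $\mathcal G$ is the largest $p$ for which there are points $x_i$ and thresholds $u_i$ such that $(\operatorname{sgn}(g(x_i)-u_i))_{i\le p}$ takes all $2^p$ values as $g$ ranges over $\mathcal G$.

**Assumption 1** (Function classes). *The classes $\mathcal W,\mathcal V,\mathcal K$ have finite pseudo-dimensions $p_{\mathcal W},p_{\mathcal V},p_{\mathcal K}$. Their members satisfy $0\le w\le B_w$, $|\nu|\le B_\nu$ and $0<k_{\min}\le k\le k_{\max}$.*

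**Assumption 2** (Regularizer). *The function $f$ is convex and continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. For some $M_f>0$, the function $f(x)-M_fx^2/2$ is convex on $[0,B_w/k_{\min}]$.*

Both follow from the hypotheses of WFD. Its Theorem 2 is presented as an adaptation of a theorem of Zhan et al. (2022), who also assume that the optimal ratio and its Lagrange multiplier belong to the classes. WFD leaves this condition implicit. We state it here and show in Section 3.3 that it cannot be dropped.

**Definition 1** (Realizability). *A weight $k$ is realizable if there is $(w^*,\nu^*)\in\mathcal W\times\mathcal V$ such that $d^{\pi^*_{\alpha,k}}=w^*d^D$ and $w^*$ maximizes $L_{\alpha,k}(\cdot,\nu^*)$ over all $w:S\times A\to[0,B_w]$.*

## 3 SAMPLING ERROR VIA ONE-BIT ROUNDING

### 3.1 ROUNDING THE WEIGHTED LAGRANGIAN

Two identities take the place of the covering calculation. The first turns the weighted penalty into products, and the second turns products into signs.

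**Lemma 1** (Rounding identities). *For $0\le w\le B_w$ and $k_{\min}\le k\le k_{\max}$,*

$$kf(w/k)=f(0)\,k+\int_0^{B_w}\mathbf 1\{w>t\}\,f'(t/k)\,dt.\tag{2}$$

*Here $|f'(t/k)|\le b(t):=\max\{|f'(t/k_{\min})|,|f'(t/k_{\max})|\}$, and $b$ is integrable on $(0,B_w]$. For numbers $|g|\le B_g$ and $|h|\le B_h$,*

$$gh=\frac14\int_{-B_g}^{B_g}\int_{-B_h}^{B_h}\operatorname{sgn}(g-u)\operatorname{sgn}(h-v)\,dv\,du.\tag{3}$$

*(Proof in Appendix A.)*

An average of families of signs concentrates as well as a single family does, however many families are averaged. Define

$$\varepsilon(N,p,\delta)=4\sqrt{\frac{p\log(N+1)+\log(2/\delta)}{N}}.$$

**Lemma 2** (Averages of signs). *Let $\theta$ range over a countable set, and let $\ell_\theta=\int q_{\theta,\omega}\,\rho(d\omega)$. Suppose that:*

1. *$q_{\theta,\omega}(z)\in\{\pm1\}$ is measurable in $(\omega,z)$;*
2. *the measure $\rho$ has finite total mass $C$ and does not depend on $\theta$;*
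3. *for each fixed $\omega$, the family $\{q_{\theta,\omega}\}_\theta$ has at most $(N+1)^p$ restrictions to any $N$ points.*

*Then for i.i.d. $z_1,\dots,z_N$, with probability at least $1-\delta$,*

$$\sup_\theta\Big|\frac1N\sum_{i=1}^N\ell_\theta(z_i)-\mathbb E[\ell_\theta]\Big|\le C\,\varepsilon(N,p,\delta).$$

*(Proof in Appendix B.)*

### 3.2 STATISTICAL ERROR

Applying Lemma 1 to each term of $\ell_{w,\nu,k}$ gives a representation of this kind with

$$p=p_{\mathcal W}+\max\{p_{\mathcal V},p_{\mathcal K}\},\qquad C=B_w\big(1+(1+\gamma)B_\nu\big)+\alpha|f(0)|k_{\max}+\alpha\int_0^{B_w}b(t)\,dt.$$

**Theorem 1** (Statistical error). *Under Assumptions 1 and 2, with probability at least $1-\delta_1-\delta_2$, every $(w,\nu,k)\in\mathcal W\times\mathcal V\times\mathcal K$ satisfies*

$$\big|\hat L_{\alpha,k}(w,\nu)-L_{\alpha,k}(w,\nu)\big|\le\mathcal E:=C\,\varepsilon(n,p,\delta_1)+(1-\gamma)B_\nu\,\varepsilon(n_0,p_{\mathcal V},\delta_2).$$

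*(Proof in Appendix C.)*

Each term is $\mathcal O\big(\sqrt{(\log N+\log(1/\delta_i))/N}\big)$ in its own sample size $N$, which is the assertion of WFD's Theorem 1.

If $f$ is $\Lambda$-Lipschitz on $[0,B_w/k_{\min}]$, the integral in $C$ is at most $\Lambda B_w$. The corresponding term in WFD's equation (33) is $\Lambda B_wk_{\max}/k_{\min}$. Our theorem also allows $f'$ to diverge at zero. It therefore covers the relaxed $\chi^2$ regularizer of WFD's continuous-control experiments, which has $f'(x)=\log x$ on $(0,1)$ and is excluded by their Assumption 4.

### 3.3 SAMPLING ERROR

**Theorem 2** (Sampling error). *Under Assumptions 1 and 2, let $\delta=\delta_1+\delta_2$. With probability at least $1-\delta$, every realizable $k\in\mathcal K$ satisfies*

$$J(\pi^*_{\alpha,k})-J(\hat\pi_{\alpha,k})\le\frac{1}{2(1-\gamma)}\,\mathbb E_{s\sim d^{\pi^*_{\alpha,k}}}\big\|\pi^*_{\alpha,k}(\cdot|s)-\hat\pi_{\alpha,k}(\cdot|s)\big\|_1\le\frac{2}{1-\gamma}\sqrt{\frac{\bar k\,\mathcal E}{\alpha M_f}},$$

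*where $\bar k=\mathbb E_{d^D}[k]$. (Proof in Appendix D.)*

Doubling the last two expressions and using $\bar k\le k_{\max}$ gives both inequalities of WFD's Theorem 2, with the stated constants. One event serves all realizable weights, so $k$ may be selected among them using the data.

**Illustrative example.** Neither $w^*\in\mathcal W$ nor $\nu^*\in\mathcal V$ can be omitted, here or in WFD. Take one state, two actions, $\gamma=0$, $R=(1,0)$, uniform $d^D$, $\alpha=k=1$ and $f(x)=(x-1)^2/2$. Then $w^*=(3/2,1/2)$, $\nu^*=1/2$ and $J(\pi^*_{\alpha,k})=3/4$.

- If $\mathcal W=\{(2,1)\}$ and $\mathcal V=\{\nu^*\}$, then $\hat w=(2,1)$.
- If $\mathcal W=[0,2]^2$ and $\mathcal V=\{0\}$, then $\hat w=(2,1)$ once both actions have been sampled.

In both cases the learned policy has return $2/3$. The sampling error stays at $1/12$ while $\mathcal E\to0$.

## 4 RELATED WORK

The statements reproved here are due to WFD, which extends OptiDICE (Lee et al., 2021). Its statistical argument follows DualDICE (Nachum et al., 2019) and rests on results of Pollard (1984) and Haussler (1995). This is the part we replace.

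The closest earlier proof of the policy bound is that of Zhan et al. (2022; Theorem 1 in the arXiv version), for $k=1$ and finite classes. In that setting a union bound over the classes controls the statistical error, but it does not reach classes of finite pseudo-dimension. The plan of Appendix D is theirs: near-optimality, strong concavity, normalization, and the performance difference identity of Kakade & Langford (2002). We condense these steps and keep $k$ inside Cauchy–Schwarz, and we claim no further novelty for that half. Rashidinejad et al. (2022) and Ozdaglar et al. (2022) obtain faster policy rates in MDPs, but for different estimators under different assumptions.

Reducing a real-valued class to its level sets is also an established idea. Baraud (2016) bounds expected suprema by treating each level separately, and notes that monotone maps preserve the relevant dimension. Lange et al. (2026, Fact 3.7) use a finite grid of levels. These dimension bounds concern the level sets of the class being averaged, whereas our assumptions control only $w$, $\nu$ and $k$ separately. Our contribution is the exact representation of the whole weighted Lagrangian by products of their level signs. Identity (3) is the elementary device behind Hoeffding's covariance formula. Lemma 2 is the symmetrization argument of Vapnik & Chervonenkis (1971) in convex form, with a standard Gaussian linearization. The count in Appendix C is the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972), with its usual inductive proof.

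## 5 CONCLUSION AND FUTURE WORK

We proved the sampling-error guarantee for weighted $f$-divergence DICE by exact rounding and counting. The argument needs no nets, packing bounds, Lipschitz estimates, contraction principle or bounded-differences inequality. Like the original theorem, it concerns the max-min estimator. It would be useful to have an equally direct analysis of the practical algorithm, which eliminates $w$ and updates $k$ during training.

## REFERENCES

Anonymous. Offline reinforcement learning via weighted $f$-divergence. Manuscript under double-blind review.

Yannick Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10(2), 2016. arXiv:1411.5571.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

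Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Jane Lange, Cassandra Marcussen, and Arsen Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026.

Jongmin Lee, Wonseok Jeon, Byung-Jun Lee, Joelle Pineau, and Kee-Eung Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. In *International Conference on Machine Learning*, 2021.

Ofir Nachum, Yinlam Chow, Bo Dai, and Lihong Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. In *Advances in Neural Information Processing Systems*, 2019.

Asuman Ozdaglar, Sarath Pattathil, Jiawei Zhang, and Kaiqing Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861, 2022.

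David Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

Paria Rashidinejad, Hanlin Zhu, Kunhe Yang, Stuart Russell, and Jiantao Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. arXiv:2211.00716, 2022.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

Wenhao Zhan, Baihe Huang, Audrey Huang, Nan Jiang, and Jason D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *Conference on Learning Theory*, 2022. arXiv:2202.04634.

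## A PROOF OF LEMMA 1

Since $f'$ is monotone, $|f'(t/k)|\le b(t)$, and $f'$ has constant sign near zero. Also $\int_\eta^1f'=f(1)-f(\eta)$ has a finite limit as $\eta\downarrow0$. Hence $f'$ is integrable near zero, and so is $b$. Identity (2) is then the fundamental theorem of calculus for $t\mapsto kf(t/k)$.

For (3), observe that $\int_{-B_g}^{B_g}\operatorname{sgn}(g-u)\,du=(g+B_g)-(B_g-g)=2g$, and multiply by the same identity for $h$. ∎

## B PROOF OF LEMMA 2

By scaling, assume $C=1$. Write $\Delta g=\frac1N\sum_ig(z_i)-\mathbb E[g]$, and let $\Phi(x)=\exp(Nx^2/16)$, which is even and convex. Let $(z_i')$ be an independent copy of the sample and $(\sigma_i)$ independent uniform signs. Put $Y=\sum_i\sigma_i$. For fixed $\omega$, writing $q_\theta=q_{\theta,\omega}$,

$$\begin{aligned}
\mathbb E\sup_\theta\Phi(\Delta q_\theta)
&\le\mathbb E\sup_\theta\Phi\Big(\frac1N\sum_i\sigma_i\big(q_\theta(z_i)-q_\theta(z_i')\big)\Big)\\
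&\le\mathbb E\sup_\theta\Phi\Big(\frac2N\sum_i\sigma_iq_\theta(z_i)\Big)\\
&\le(N+1)^p\;\mathbb E\,e^{Y^2/(4N)}.
\end{aligned}$$

The first line is Jensen's inequality over the copy, together with the symmetry $z_i\leftrightarrow z_i'$. The second uses $\Phi(x-y)\le\frac12\Phi(2x)+\frac12\Phi(2y)$. For the third, condition on the sample and bound the supremum by the sum over the distinct sign vectors $(q_\theta(z_i))_i$. For each such vector, $\sum_i\sigma_iq_\theta(z_i)$ has the law of $Y$.

With an independent standard Gaussian $\xi$,

$$\mathbb E\,e^{Y^2/(4N)}=\mathbb E\,e^{\xi Y/\sqrt{2N}}=\mathbb E\cosh^N\!\big(\xi/\sqrt{2N}\big)\le\mathbb E\,e^{\xi^2/4}=\sqrt2.$$

Jensen's inequality over $\omega$ now gives

$$\mathbb E\,\Phi\Big(\sup_\theta|\Delta\ell_\theta|\Big)\le\int\mathbb E\sup_\theta\Phi(\Delta q_{\theta,\omega})\,\rho(d\omega)\le2(N+1)^p=\delta\,\Phi\big(\varepsilon(N,p,\delta)\big).$$

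Markov's inequality completes the proof. ∎

## C PROOF OF THEOREM 1

We may replace each class by a countable subclass that is dense under pointwise convergence. This does not change the supremum of $|\hat L_{\alpha,k}-L_{\alpha,k}|$, by bounded convergence.

**Counting.** A set $F\subseteq\{\pm1\}^N$ *shatters* a set of coordinates if it realizes every sign pattern on them. We claim that if $F$ shatters no $j+1$ coordinates, then $|F|\le(N+1)^j$.

For $N=0$ or $j=0$, we have $|F|\le1$. Otherwise, let $F'$ be the projection of $F$ onto the first $N-1$ coordinates, and let $F''\subseteq F'$ consist of the vectors with both extensions in $F$. Then $F'$ shatters no $j+1$ coordinates. Also $F''$ shatters no $j$ coordinates, since $F$ would shatter those together with the last one. By induction on $N$,

$$|F|=|F'|+|F''|\le N^j+N^{j-1}\le(N+1)^j.$$

Consequently, for a class of pseudo-dimension $j$ and a *fixed* threshold $u$, the functions $\operatorname{sgn}(g-u)$ have at most $(N+1)^j$ restrictions to any $N$ points.

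**Rounding.** By (2), $\ell_{w,\nu,k}$ is the sum of the following terms $c\,g\,h$, with the last row integrated over $t\in(0,B_w]$.

| $c$ | $g$ | $h$ | mass $\lvert c\rvert B_gB_h$ |
|---|---|---|---|
| $1$ | $w$ | $R$ | $B_w$ |
| $\gamma$ | $w$ | $\nu(s')$ | $\gamma B_wB_\nu$ |
| $-1$ | $w$ | $\nu(s)$ | $B_wB_\nu$ |
| $-\alpha f(0)$ | $1$ | $k$ | $\alpha\lvert f(0)\rvert k_{\max}$ |
| $\alpha$ | $\mathbf 1\{w>t\}$ | $-f'(t/k)$ | $\alpha b(t)$ |

Apply (3) to every row. Let $\theta=(w,\nu,k)$, and let $\omega$ record the row, the thresholds $u,v$, and, in the last row, $t$. We obtain $\ell_\theta=\int q_{\theta,\omega}\,\rho(d\omega)$ with

$$q_{\theta,\omega}=\operatorname{sgn}(c)\operatorname{sgn}(g-u)\operatorname{sgn}(h-v).$$

On each row, $\rho$ has density $|c|/4$ with respect to Lebesgue measure on the thresholds. It does not depend on $\theta$, and the last column shows that its total mass is $C$.

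Now fix $\omega$. The factor $\operatorname{sgn}(g-u)$ is constant or compares $w$ with a fixed threshold. The factor $\operatorname{sgn}(h-v)$ compares one of $R$, $\nu(s')$, $\nu(s)$ or $k$ with a fixed threshold. In the last row, this holds because $k\mapsto-f'(t/k)$ is continuous and nondecreasing. Multiplying the two counts, $\{q_{\theta,\omega}\}_\theta$ has at most $(n+1)^p$ restrictions to any $n$ transitions. Lemma 2 therefore bounds the error of the transition average by $C\,\varepsilon(n,p,\delta_1)$, except with probability $\delta_1$.

For the initial states, write $(1-\gamma)\nu=\frac{1-\gamma}{2}\int_{-B_\nu}^{B_\nu}\operatorname{sgn}(\nu-u)\,du$. Lemma 2 bounds the error of this average by $(1-\gamma)B_\nu\,\varepsilon(n_0,p_{\mathcal V},\delta_2)$, except with probability $\delta_2$. Adding the two bounds proves the theorem. ∎

## D PROOF OF THEOREM 2

Work on the event of Theorem 1 and fix a realizable $k$. Drop the subscripts $\alpha,k$ and write $d^*=w^*d^D=d^{\pi^*}$.

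**From the objective to the visitation distribution.** By (1), $L(w^*,\nu)$ has the same value $L^*$ for every $\nu$. Hence

$$L(\hat w,\nu^*)+\mathcal E\ \ge\ \inf_{\nu\in\mathcal V}\hat L(\hat w,\nu)\ \ge\ \inf_{\nu\in\mathcal V}\hat L(w^*,\nu)\ \ge\ L^*-\mathcal E.$$

Put $H=\frac{\alpha M_f}{2}\,\mathbb E_{d^D}[(\hat w-w^*)^2/k]$. By Assumption 2, $x\mapsto kf(x/k)-M_fx^2/(2k)$ is convex on $[0,B_w]$. Since $w^*$ maximizes $L(\cdot,\nu^*)$, for $0<\lambda<1$ we have

$$L^*\ \ge\ L\big((1-\lambda)w^*+\lambda\hat w,\ \nu^*\big)\ \ge\ (1-\lambda)L^*+\lambda(L^*-2\mathcal E)+\lambda(1-\lambda)H.$$

Thus $(1-\lambda)H\le2\mathcal E$, and letting $\lambda\downarrow0$ gives $H\le2\mathcal E$. For $x=d^*-\hat d$, Cauchy–Schwarz yields

$$\|x\|_1=\mathbb E_{d^D}|\hat w-w^*|\le\sqrt{\bar k\cdot\frac{2H}{\alpha M_f}}\le2\sqrt{\frac{\bar k\,\mathcal E}{\alpha M_f}}.\tag{4}$$

**From the visitation distribution to the return.** At every state, including those with $\hat d(s)=0$,

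$$d^*(s)\big(\pi^*(a|s)-\hat\pi(a|s)\big)=x(s,a)-\hat\pi(a|s)\,x(s).$$

Summing absolute values gives $\mathbb E_{s\sim d^*}\|\pi^*(\cdot|s)-\hat\pi(\cdot|s)\|_1\le2\|x\|_1$. With (4), this proves the second inequality of the theorem.

For the first, take $\pi=\pi^*$ and $\nu=V^{\hat\pi}$ in (1). Then $e_\nu=Q^{\hat\pi}-V^{\hat\pi}$ and $(1-\gamma)\mathbb E_{\mu_0}[\nu]=J(\hat\pi)$, so

$$J(\pi^*)-J(\hat\pi)=\mathbb E_{s\sim d^*}\sum_a\big(\pi^*(a|s)-\hat\pi(a|s)\big)\Big(Q^{\hat\pi}(s,a)-\frac1{2(1-\gamma)}\Big).$$

The constant may be subtracted because both policies sum to one. Since $0\le Q^{\hat\pi}\le1/(1-\gamma)$, the last factor has absolute value at most $1/(2(1-\gamma))$, which proves the first inequality. ∎
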